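\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newdefinition{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}

\biboptions{sort}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Throughput Capacity Formula for a Class of Buffer-Limited MANETs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Liu, Sheng, Xu, Li and Jiang obtained an equation for the relay-buffer blocking probability (RBP) and a formula for the throughput capacity of homogeneous two-hop relay mobile ad hoc networks (MANETs) with i.i.d.\ mobility and finite shared relay buffers. Their derivation has two drawbacks: it requires a combinatorial collapse of a two-dimensional Markov chain, and it takes place in a queuing model that decouples sources from relays. We first prove their theorem, in the same decoupled model, from one detailed balance identity and the monotonicity of one rational function. We then remove the decoupling and show that, for any homogeneous i.i.d.\ link schedule that ignores the queues, the throughput of every flow is almost surely the smaller of the arrival rate and their capacity. Finally, a case study with unit buffers shows that the RBP equation can fail without the decoupling, so this hypothesis cannot be dropped from that half of the theorem.
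\end{abstract}

\end{frontmatter}

\section{Introduction} \label{section:introduction}

In a mobile ad hoc network (MANET), a packet can reach its destination by riding in the buffer of a moving node. Grossglauser and Tse \cite{GT} showed that one such relay per packet is enough for a constant per node throughput, in contrast to the static networks of Gupta and Kumar \cite{GK}. Neely and Modiano \cite{NM} later found the exact capacity of cell-partitioned MANETs. Both mobile results allow unlimited relay storage.

Liu \emph{et al}.\ \cite{Liu} studied homogeneous networks of $n$ nodes with i.i.d.\ mobility, in which each node holds at most $B$ relay packets. Their main result \cite[Theorem~2]{Liu} consists of an equation for the relay-buffer blocking probability (RBP) and a closed form for the throughput capacity. To derive it, they describe a relay by its number of packets and its number of distinct destinations. They then count occupancy patterns, which are taken to be equally likely, collapse the chain to one dimension by a binomial summation, and solve the resulting birth-death chain. Throughout, sources and relays see each other only through averages. We call this the \emph{decoupled model}.

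These computations become unnecessary if one records the number of packets of each flow. The relay is then a reversible chain with geometric stationary weights, as in the classical theory of shared buffers \cite{KK,Kelly}, and the RBP can be read off directly.

This paper makes three contributions.
\begin{itemize}
\item
We give a short, self-contained proof of both formulas of \cite[Theorem~2]{Liu} in the decoupled model used there (Theorem~\ref{theorem:main}). It also shows that the RBP equation has exactly one solution.

\item
For homogeneous i.i.d.\ link schedules that ignore the queues, we prove the capacity formula with no decoupling (Theorem~\ref{theorem:exact}).

\item
We show that without decoupling the RBP equation is false when $B=1$, the traffic is light and relays are rarely scheduled to deliver (Theorem~\ref{theorem:counter}).
\end{itemize}

Section~\ref{section:preliminaries} fixes the models, and Section~\ref{section:capacity} contains the entire proof of the theorem of \cite{Liu}. Sections~\ref{section:exact} and~\ref{section:case}, on which that proof does not depend, examine the network without decoupling. Section~\ref{section:related} discusses earlier work and Section~\ref{section:conclusion} concludes.

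\section{Preliminaries} \label{section:preliminaries}

We recall the setting of \cite{Liu}. The recurring symbols are collected in Table~\ref{table:notations}.

\begin{table}[t]
\centering
\caption{Main notations}
\label{table:notations}
\begin{tabular}{ll}
\hline
Symbol & Quantity \\
\hline
$K=n-2$ & Relays per flow, and flows per relay \\
$B$ & Size of a relay buffer \\
$\lambda$ & Arrival rate at each source \\
$p_{sd},p_{sr},p_{rd}$ & Per node probabilities of the three link types \\
$\beta$ & $p_{sr}/p_{rd}=\alpha/(1-\alpha)$ \\
$\mathrm{C}_i$ & $\binom{n-3+i}{i}$ \\
$p_b$, $T_c$ & RBP and throughput capacity \\
\hline
\end{tabular}
\end{table}

\subsection{System Models and Buffer Constraint}

Time is slotted. Each of $n\geq 3$ nodes is the source of one flow and the destination of another, and acts as a relay for the remaining $K=n-2$ flows. At the start of every slot, each source independently receives a new packet with probability $\lambda\in(0,1]$. A node keeps its own packets in an unlimited \emph{local queue}. The packets of its $K$ relayed flows share a \emph{relay queue} of size $B\geq 1$.

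\subsection{Routing Scheme} \label{subsection:routing}

Under the two-hop relay scheme 2HR-$\alpha$, the node positions and the scheduler produce a set of links in each slot, with every node in at most one link. There are three types of link.
\begin{itemize}
\item
An S-D link joins a given source to its destination with probability $p_{sd}$. It delivers one packet if the local queue is nonempty.
\item
An S-R link joins a given source to a given one of its relays with probability $p_{sr}/K$. It moves one packet if the local queue is nonempty and the relay queue is not full.
\item
An R-D link joins a given relay to the destination of a given one of its flows with probability $p_{rd}/K$. It delivers one packet of that flow if the relay holds any.
\end{itemize}
Mobility is i.i.d.\ and the scheduler ignores the queues. Precisely, we assume that the link sets are i.i.d.\ over slots and independent of the arrivals. Links within one slot may be dependent. The local transmission scheduling (LTS) of \cite[Section~5.1]{Liu} is an example.

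The parameter $\alpha$ fixes the ratio $\beta=p_{sr}/p_{rd}=\alpha/(1-\alpha)$. We take $p_{sr},p_{rd}>0$.\footnote{If $B=0$ or $p_{sr}p_{rd}=0$, the relays carry no traffic in the long run and the capacity is $p_{sd}$. The RBP is $1$ if $B=0$. It is $0$ if $B\geq1$, the network starts empty and $\lambda p_{sr}=0$. These values agree with the formulas below whenever those are defined.}

\subsection{Basic Definitions}

\textbf{Relay-buffer Blocking Probability}: $p_b=p_b(\lambda)$ is the long-run fraction of slots in which a relay queue is full.

\textbf{Throughput}: the long-run number of packets of a flow delivered per slot. No packet is lost and the relays hold boundedly many, so this equals the output rate of the local queue.

\textbf{Throughput Capacity}: $T_c$ is the largest per-flow throughput over all $\lambda$.

We also use the abbreviations
\begin{equation}
F(z)=\frac{\mathrm{C}_B z^B}{\sum_{i=0}^B \mathrm{C}_i z^i},
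\qquad
T=p_{sd}+p_{sr}\bigl(1-F(\beta)\bigr). \label{eq:F}
\end{equation}

\section{Throughput Capacity Analysis} \label{section:capacity}

\subsection{Decoupled Model and State Machine of Relay Queue}

The analysis of \cite{Liu} treats the two kinds of queue separately, as follows (see equation~(3) and Appendix~A there).
\begin{itemize}
\item
A local queue is a Bernoulli/Bernoulli queue with service rate $\mu_s$. It thus has a packet to send with probability $\rho_s$, and its output rate is $\rho_s\mu_s$, where
\begin{equation}
\mu_s=p_{sd}+p_{sr}(1-p_b),\qquad \rho_s=\min\{1,\lambda/\mu_s\}. \label{eq:rho}
\end{equation}
\item
Each S-R link into a relay offers a packet with probability $\rho_s$, independently of the past of that relay.
\end{itemize}
These two rules define the decoupled model.

Let $x_j$ be the number of packets that a relay holds for its $j$th flow. Write $|x|=x_1+\dots+x_K$, and let $e_j$ be the $j$th unit vector. The relay is a Markov chain on $\Omega=\{x\in\mathbb{Z}_{\geq0}^K:|x|\leq B\}$. Its only moves are, for $|x|<B$ and $1\leq j\leq K$,
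\begin{equation}
P(x,x+e_j)=\frac{\rho_s p_{sr}}{K},\qquad P(x+e_j,x)=\frac{p_{rd}}{K}. \label{eq:chain}
\end{equation}
It is irreducible, and it is aperiodic because it can stay at $0$.

\subsection{Derivation of $p_b(\lambda)$ and $T_c$}

\begin{theorem} \label{theorem:main}
(\textbf{Main result}; \cite[Theorem~2]{Liu}) In the decoupled model, for every $\lambda$, the RBP is the unique solution in $[0,1)$ of
\begin{equation}
p_b=\frac{\mathrm{C}_B\,\beta^B\rho_s^B}{\sum_{i=0}^B \mathrm{C}_i\,\beta^i\rho_s^i}, \label{eq:rbp}
\end{equation}
where $\rho_s$ is given by (\ref{eq:rho}). The throughput is $\min\{\lambda,T\}$, and hence
\begin{equation}
T_c=p_{sd}+p_{sr}\left(1-\frac{\mathrm{C}_B\,\beta^B}{\sum_{i=0}^B \mathrm{C}_i\,\beta^i}\right). \label{eq:capacity}
\end{equation}
\end{theorem}

\begin{proof}
The weights $w(x)=(\beta\rho_s)^{|x|}$ satisfy detailed balance for (\ref{eq:chain}), since
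\[
w(x)\,\rho_s p_{sr}=w(x+e_j)\,p_{rd}.
\]
The stationary distribution is therefore proportional to $w$. Exactly $\binom{K-1+i}{i}=\mathrm{C}_i$ states have $|x|=i$, so $p_b=F(\beta\rho_s)$, which is (\ref{eq:rbp}).

It follows that the throughput $\rho_s\mu_s$ equals $\Lambda(\rho_s)$, where, with $z=\beta\rho$ and $\mathrm{C}_{-1}=0$,
\[
\Lambda(\rho)=\rho\bigl[p_{sd}+p_{sr}(1-F(z))\bigr]
=p_{sd}\,\rho+p_{rd}\,\frac{\sum_{i=0}^B \mathrm{C}_{i-1}z^i}{\sum_{i=0}^B \mathrm{C}_i z^i}.
\]
The derivative of the last fraction has numerator
\[
\sum_{0\leq k<i\leq B}(i-k)\,(\mathrm{C}_{i-1}\mathrm{C}_k-\mathrm{C}_{k-1}\mathrm{C}_i)\,z^{i+k-1}.
\]
This is positive, because $\mathrm{C}_{i-1}/\mathrm{C}_i=i/(n-3+i)$ is nondecreasing in $i\geq1$ and $\mathrm{C}_{-1}=0$. Thus $\Lambda$ increases strictly and continuously from $\Lambda(0)=0$ to $\Lambda(1)=T$.

Given (\ref{eq:rbp}), condition (\ref{eq:rho}) says that either $\rho_s<1$ and $\Lambda(\rho_s)=\lambda$, or $\rho_s=1$ and $\lambda\geq T$. Equivalently, $\Lambda(\rho_s)=\min\{\lambda,T\}$. This determines exactly one $\rho_s$, hence exactly one $p_b$, and gives the throughput.
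\end{proof}

\begin{remark}
In \cite{Liu}, $\rho_s$ is written as $\lambda/\mu_s$, which is (\ref{eq:rho}) whenever $\lambda\leq T_c$. For larger $\lambda$ this probability must be capped at $1$, as it is in \cite{LiuGeneral}. Indeed, the RBP then stays at $F(\beta)$, which is smaller than the uncapped value $F(\beta\lambda/T_c)$.
\end{remark}

\section{Throughput Capacity without Decoupling} \label{section:exact}

We now go beyond the analysis of \cite{Liu} and treat the network of Section~\ref{section:preliminaries} with all its correlations. Call the network \emph{saturated} if every source has an infinite supply of packets. In that case each relay follows (\ref{eq:chain}) with $\rho_s=1$ exactly. In this section $P$ denotes that transition matrix, and $Ph(x)=\sum_yP(x,y)h(y)$.

The following lemma says that a relay which holds fewer packets now will admit at least as many, on average, in the future.

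\begin{lemma} \label{lemma:monotone}
There is a function $h:\Omega\to\mathbb{R}$, nonincreasing in each coordinate, such that
\begin{equation}
p_{sr}\mathbf{1}\{|x|<B\}+Ph(x)-h(x)=T-p_{sd}\qquad\text{for all }x\in\Omega. \label{eq:poisson}
\end{equation}
\end{lemma}

\begin{proof}
The argument is an induction, given in \ref{appendix:monotone}.
\end{proof}

\begin{theorem} \label{theorem:exact}
In the network of Section~\ref{section:preliminaries}, for every $\lambda$ and every initial state, each flow has throughput $\min\{\lambda,T\}$ almost surely. Hence (\ref{eq:capacity}) holds without decoupling. If $\lambda>T$, the RBP of each relay is $F(\beta)$ almost surely.
\end{theorem}

\begin{proof}
An \emph{opportunity} of a source is an S-D link, or an S-R link to a relay that is not full. It is \emph{wasted} if the source has no packet. Fix a source, and let $A(t)$, $S(t)$ and $D(t)$ count its arrivals, opportunities and departures in slots $1,\dots,t$. Let $X_1(t),\dots,X_K(t)$ be the states of its relays after slot $t$, and put
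\[
Y(t)=S(t)-Tt+\frac1K\sum_{r=1}^K h(X_r(t)).
\]
Given the past, an opportunity occurs in slot $t+1$ with probability
\[
p_{sd}+\frac{p_{sr}}{K}\sum_{r=1}^K\mathbf{1}\{|X_r(t)|<B\}.
\]
Each relay makes a step of $P$, except that an arrival is omitted when its sender is empty. As $h$ is nonincreasing, the conditional mean of $h(X_r(t+1))$ is at least $Ph(X_r(t))$. By (\ref{eq:poisson}), $Y$ is a submartingale with bounded increments. It is therefore a nondecreasing process plus a martingale with bounded increments, and the latter is $o(t)$ by the martingale strong law. Almost surely, then,
\begin{equation}
S(t)-S(u)\geq T\cdot(t-u)-o(t)\quad\text{uniformly in }0\leq u\leq t. \label{eq:service}
\end{equation}
In the saturated network $Y$ is itself a martingale, so the number $\bar S(t)$ of opportunities there satisfies $\bar S(t)/t\to T$ almost surely.

\emph{Case 1: $\lambda\leq T$.} Let $u\leq t$ be the last slot that ends with the local queue empty, with $u=0$ if there is none. Then $D(u)\geq A(u)$, and no opportunity in slots $u+1,\dots,t$ is wasted. By (\ref{eq:service}),
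\[
D(t)\geq A(u)+S(t)-S(u)\geq\lambda u+T\cdot(t-u)-o(t)\geq\lambda t-o(t).
\]
Since also $D(t)\leq A(t)+O(1)$, the throughput is $\lambda$.

\emph{Case 2: $\lambda>T$.} Run the saturated network with the same links and the same initial relay states. Its counts $\bar S$ are independent of the arrivals. We have $A(t)/t\to\lambda>T$, and there are finitely many relay states. So there is an $M$, the same for all initial states, such that with probability at least $1/2$ every source has $A(t)\geq\bar S(t)$ for all $t\geq M$.

Forcing an arrival at every source in each of the first $M$ slots can only increase $A$, and it gives $A(t)=t\geq\bar S(t)$ for $t\leq M$. Thus, with probability at least $\delta=\lambda^{nM}/2$, every source has $A(t)\geq\bar S(t)$ for all $t$. On this event no opportunity is ever wasted. Indeed, if none is wasted before slot $t$, the two networks have made the same transmissions, and a source with an opportunity in slot $t$ holds at least $A(t)-\bar S(t-1)\geq1$ packets.

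Apply this bound afresh after each slot that contains a wasted opportunity. By the strong Markov property, there are $k$ or more such slots with probability at most $(1-\delta)^k$. Almost surely, therefore, the network makes the transmissions of a saturated one from some slot on. The strong laws for the saturated network hold simultaneously for the countably many starting slots and states. Hence each throughput is $T$ and each RBP is $F(\beta)$.
\end{proof}

\section{Case Study: Unit Relay Buffers} \label{section:case}

Unlike the capacity formula, the RBP equation depends on the decoupling. The next result applies, for example, to LTS with $\alpha$ close to $1$, since $p_{sd}$ is positive and independent of $\alpha$ there.

\begin{theorem} \label{theorem:counter}
Let $B=1$, $0<\lambda\leq p_{sd}/(2n)$ and $\beta\geq4/\lambda$. In the network of Section~\ref{section:preliminaries}, started empty, the RBP of each relay exists and does not satisfy (\ref{eq:rbp}).
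\end{theorem}

\begin{proof}
Observe the network just after the arrivals of each slot. A local queue is dominated by the Bernoulli/Bernoulli queue that uses only S-D links. The latter has stationary mean $\lambda(1-\lambda)/(p_{sd}-\lambda)\leq1/(2n-1)$ \cite{Daduna}, so this bounds the mean local queue length at all times. The empty state can be reached from every state. Hence the network is positive recurrent, the RBP exists, and we may work in steady state.

Fix a relay and let $I$ indicate that it is empty, so that $\E I=1-p_b$. Let $L$ be the total length of the local queues of its $K$ sources, and $N$ the number of these queues that are nonempty. Then $\E L\leq K/(2n-1)<1/2$. Put $a=p_{sr}/K$ and $b=p_{rd}/K$. The relay fills as often as it empties, so
\begin{equation}
a\,\E[IN]=b\,p_b. \label{eq:balance1}
\end{equation}
Let primes denote values at the next observation. If $\Delta$ packets leave these local queues and $\xi$ arrive in between, then
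\[
I'L'\leq I(L-\Delta)+(1-I)I'L+I'\xi.
\]
When $I=1$, each nonempty source sends with probability at least $p_{sd}+a$. When $I=0$, the relay empties with probability $b$. Also, $\xi$ is independent of $I'$. Taking means and using $\E[I'L']=\E[IL]$, we get
\begin{equation}
(p_{sd}+a)\,\E[IN]\leq b\,\E L+K\lambda(1-p_b). \label{eq:balance2}
\end{equation}

Suppose that (\ref{eq:rbp}) holds. Here it reads $p_b=K\beta\lambda(1-p_b)/\mu_s$, that is, $K\lambda(1-p_b)=\mu_s p_b\,b/a$, with $\mu_s=p_{sd}+Ka(1-p_b)$. Substituting this and (\ref{eq:balance1}) into (\ref{eq:balance2}) yields
\[
p_b\bigl(1-K(1-p_b)\bigr)\leq\E L<\tfrac12.
\]
But the same equation gives $K(1-p_b)=\mu_sp_b/(\beta\lambda)\leq1/4$. The left side is then at least $9/16$, a contradiction.
\end{proof}

\section{Related Work} \label{section:related}

Herdtner and Chong \cite{HC} showed, in the order sense, that limited relay storage reduces the throughput of a MANET. Liu \emph{et al}.\ treated the case $\alpha=1/2$ by occupancy counting in \cite{LiuPIMRC}, and obtained formulas (\ref{eq:rbp}) and (\ref{eq:capacity}) in \cite{Liu}. Related studies address delay \cite{LiuDelay} and finite source buffers \cite{LiuGeneral}. All four works decouple the queues and pass through a birth-death chain for the total occupancy of a relay, whose downward probabilities must first be computed. The equal likelihood of occupancy patterns, which is asserted in \cite[Appendix~A]{Liu} for this purpose, follows from the weights $w$ in Section~\ref{section:capacity}.

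The tools used here are classical. The weights $w$ are the discrete-time, equal-load form of the product solution for a completely shared buffer, studied by Kamoun and Kleinrock \cite{KK}. They are also an instance of the truncation of reversible processes described by Kelly \cite{Kelly}. The monotonicity of $\Lambda$ is the usual likelihood ratio computation. Our simplification consists in recognizing the relay of \cite{Liu} as such a buffer.

Identifying a stability threshold with a saturated throughput is the idea of the saturation rule of Baccelli and Foss \cite{BF}, whose theorem we do not invoke. Looking back to the last empty slot is standard since Loynes \cite{Loynes}. Lemma~\ref{lemma:monotone} is akin to the throughput monotonicity of closed queuing networks studied by van der Wal \cite{Wal} and by Adan and van der Wal \cite{AW}. Its proof uses the event-by-event induction on value functions surveyed by Koole \cite{Koole}.

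\section{Conclusion} \label{section:conclusion}

Recording the content of a relay flow by flow reduces the theorem of \cite{Liu}, in its decoupled model, to detailed balance and one monotonicity check. For homogeneous i.i.d.\ link schedules that ignore the queues, the capacity formula remains exact without decoupling, while the RBP equation in general does not. We have not bounded the error of that equation below capacity, nor considered mobility with memory. Both are natural questions for further study.

\appendix

\section{Proof of Lemma~\ref{lemma:monotone}} \label{appendix:monotone}

For $V:\Omega\to\mathbb{R}$ define
\[
UV(x)=
\begin{cases}
1+\frac1K\sum_{k=1}^K V(x+e_k), & |x|<B,\\
V(x), & |x|=B,
\end{cases}
\]
and $W_jV(x)=V\bigl((x-e_j)^+\bigr)$, with the positive part taken coordinatewise. Let $f(x)=p_{sr}\mathbf{1}\{|x|<B\}$. The expected number of packets admitted by a saturated relay in $t$ slots is $V_t=\sum_{k<t}P^kf$. It satisfies $V_0=0$ and
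\begin{equation}
V_{t+1}=f+PV_t=p_{sr}UV_t+\frac{p_{rd}}{K}\sum_{j=1}^K W_jV_t+(1-p_{sr}-p_{rd})V_t. \label{eq:iteration}
\end{equation}

Let $\mathcal{V}$ be the set of nonincreasing functions $V$ with $V\leq UV$. It is convex and contains $0$. We check that $V\in\mathcal{V}$ implies $UV\in\mathcal{V}$ and $W_jV\in\mathcal{V}$.

The operator $U$ preserves inequalities between functions, so $UV\leq U(UV)$. The inequality $UV(x+e_j)\leq UV(x)$ holds term by term if $|x|<B-1$. If $|x|=B-1$, it follows from
\[
UV(x+e_j)=V(x+e_j)\leq V(x)\leq UV(x).
\]

The function $W_jV$ is nonincreasing, and it equals $U(W_jV)$ on full states. For $|x|<B$ put $y=(x-e_j)^+$. Since $y+e_k\geq(x+e_k-e_j)^+$,
\[
W_jV(x)=V(y)\leq1+\frac1K\sum_{k=1}^K V(y+e_k)\leq U(W_jV)(x).
\]

The right side of (\ref{eq:iteration}) is a convex combination, so by induction every $V_t$ lies in $\mathcal{V}$. The stationary mean of $f$ is $g=p_{sr}(1-F(\beta))=T-p_{sd}$. As $P$ is finite, irreducible and aperiodic, $P^kf\to g$ geometrically fast. Hence $h=\lim_{t\to\infty}(V_t-tg)$ exists and is nonincreasing. Passing to the limit in $V_{t+1}=f+PV_t$ gives $h+g=f+Ph$, which is (\ref{eq:poisson}). \qed

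\end{document}
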